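# A Short Proof of the Extended Formulation Bound for Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchanan proved that the $k$-vertex cover polytope of an $n$-vertex graph has an extended formulation of size $O(1.47^k+kn)$. We give a short, self-contained proof of this theorem. The main observation is that the usual branching procedure can be continued, at no cost in its worst-case bound, until only paths remain. For a disjoint union of paths, the natural linear programming relaxation is exact even with a cardinality constraint, as one sees by rounding partial sums. No results on matching polytopes, $t$-perfect graphs, or full kernels are needed.

*Keywords:* extended formulation, vertex cover, fixed-parameter tractable, cardinality constraint, linear forest

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. A *vertex cover* of $G$ is a set of vertices that meets every edge, and a *$k$-vertex cover* is one with exactly $k$ vertices. Writing $x^C$ for the characteristic vector of $C\subseteq V$, the $k$-vertex cover polytope is

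$$\mathrm{VC}_k(G):=\mathrm{conv.hull}\left\{x^C \mid C \text{ is a $k$-vertex cover of } G\right\}.$$

When $k$ is unrestricted, these polytopes can require extended formulations of superpolynomial size [10]. Buchanan [4] showed that the superpolynomial growth can be confined to $k$: for every $n$-vertex graph, $O(1.47^k+kn)$ inequalities suffice.

His proof, the only earlier one we know of, combines Balas' theorem on unions of polytopes with four other results. A decomposition theorem of Chen et al. [6] reduces the problem to graphs of maximum degree two. The polytopes of these graphs are then described using the $t$-perfection of series-parallel graphs [3] and the integrality of the cardinality-constrained matching polytope. Finally, Damaschke's full kernel [8] separates the exponential term from $n$.

### 1.1. Our contributions

We prove the same theorem, for all graphs and all $k$, without these four results. The outline is still that of [4]: split the covers into easy families, describe each family, and separate off the dependence on $n$. The simplification comes from changing the easy families.

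Cycles are what make maximum degree two awkward. For instance, two disjoint triangles have no 3-vertex cover, although the all-halves vector satisfies their edge inequalities and has coordinate sum 3. However, each cycle uses at least two vertices of the cover, and one binary choice breaks it. Breaking all the cycles therefore takes at most $2^{k/2}$ branches, which is within the $1.466^k$ already allowed for branching on vertices of degree three or more. What is left is a union of paths, for which a few lines of rounding give the polytope.

We also replace the full kernel by the deletion of redundant edges, an operation that leaves the polytope unchanged. The only general tool we use is Balas' theorem, whose short proof is included.

### 1.2. Preliminaries and related work

**Definition 1.** *An* extended formulation *for a polytope $P$ is a system of linear equations and inequalities, possibly in additional variables, whose solution set projects onto $P$. Its* size *is the number of inequalities. The least possible size is the* extension complexity $\mathrm{xc}(P)$.

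Equations are not counted, so the empty set and single points have extension complexity zero. Writing two systems side by side shows that $\mathrm{xc}(P\times Q)\le \mathrm{xc}(P)+\mathrm{xc}(Q)$.

**Theorem 1** (Balas [1]). *If $P$ is the convex hull of the union of polytopes $P^1,\dots,P^q\subseteq\mathbb R^n$, then $\mathrm{xc}(P)\le\sum_{i=1}^q\left(\mathrm{xc}(P^i)+1\right)$.*

*Proof.* Discard the empty $P^i$. Take a smallest formulation of each remaining $P^i$, in its own variables $(x^i,y^i)$, and multiply its right-hand sides by a new variable $\lambda_i\ge0$. The resulting system allows exactly the vectors $x^i\in\lambda_iP^i$. This holds also for $\lambda_i=0$, because $P^i$ is nonempty and bounded. Now add the equations $\sum_i\lambda_i=1$ and $x=\sum_i x^i$. $\square$

The individual techniques below are classical. Branching on a vertex of degree at least three is a textbook method [7, Chapter 3], and the decomposition in [6] likewise stops at maximum degree two. Our edge deletion is a folklore form of Buss's high-degree rule [5]. Lemma 1 is a special case of the total unimodularity of interval matrices [14, Chapter 19]. We prove it by Madow's systematic sampling [13]; see Bertsimas et al. [2] for randomized rounding as a way of proving integrality. Our contribution is to arrange the branching so that this elementary case is enough.

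As for lower bounds, Göös et al. [12] constructed independent set polytopes of extension complexity $2^{\Omega(n/\log n)}$, and a recent preprint [15] reports $2^{\Omega(n)}$. Gajarský et al. [11] showed that the polytopes of independent sets of size $k$ do not, in general, have formulations of size $f(k)n^{O(1)}$. None of these results is used here.

## 2. Formulations for Vertex Cover in Linear Forests

A *linear forest* is a graph in which every component is a path. Single vertices count as paths, so edgeless graphs are linear forests.

**Lemma 1.** *If $G=(V,E)$ is an $n$-vertex linear forest and $k$ is an integer, then*

$$\mathrm{VC}_k(G)=\Big\{x\in[0,1]^V \;\Big|\; \sum_{v\in V}x_v=k;\ \ x_u+x_v\ge1 \text{ for all } \{u,v\}\in E\Big\}.$$

*In particular, $\mathrm{xc}(\mathrm{VC}_k(G))\le 3n$.*

*Proof.* ($\subseteq$) The characteristic vector of every $k$-vertex cover satisfies the constraints.

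($\supseteq$) Number the vertices $1,\dots,n$ along the paths, so that every edge has the form $\{i,i+1\}$. Given $x$ satisfying the constraints, let $s_i:=x_1+\dots+x_i$, with $s_0:=0$. Draw $\theta$ uniformly from $[0,1)$ and set

$$y_i:=\lfloor s_i+\theta\rfloor-\lfloor s_{i-1}+\theta\rfloor\qquad(i=1,\dots,n).$$

Since $0\le s_i-s_{i-1}\le1$, each $y_i$ is 0 or 1. The sum of the $y_i$ telescopes to $\lfloor k+\theta\rfloor-\lfloor\theta\rfloor=k$. For an edge $\{i,i+1\}$ we have $s_{i+1}-s_{i-1}\ge1$, so

$$y_i+y_{i+1}=\lfloor s_{i+1}+\theta\rfloor-\lfloor s_{i-1}+\theta\rfloor\ge1.$$

Thus $y$ is always the characteristic vector of a $k$-vertex cover. As $\mathbb E\lfloor s+\theta\rfloor=s$ for every real $s$, we get $x=\mathbb E[y]\in\mathrm{VC}_k(G)$.

The description has $2n$ bounds and at most $n$ edge inequalities. $\square$

## 3. FPT Formulations for Vertex Cover in General Graphs

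Throughout, let $\rho:=1.466$. This number satisfies $\rho^3\ge\rho^2+1$ and $\rho^2\ge2$. We first reduce arbitrary graphs to linear forests.

**Lemma 2.** *For every graph $G=(V,E)$ and every integer $k$, there is a family $\mathcal F(G,k)$ of at most $\rho^k$ subsets of $V$ such that:*

1. *$G-F$ is a linear forest for each $F\in\mathcal F(G,k)$;*
2. *each vertex cover of $G$ of size at most $k$ contains a member of $\mathcal F(G,k)$.*

*Proof.* We use induction on $|V|$. If $G$ has no vertex cover of size at most $k$, as happens when $k<0$, take the empty family. So assume that it has one.

Suppose first that $G$ has no vertex of degree three or more. Then its components are paths and, say, $q$ cycles. A vertex cover has at least two vertices in each cycle, so $2q\le k$. Fix one edge in each cycle, and let $\mathcal F(G,k)$ consist of the sets formed by choosing one endpoint of each fixed edge. (For $q=0$, this family is $\{\emptyset\}$.) Deleting such a set breaks every cycle, and every vertex cover contains such a set. Their number is $2^q\le\rho^{2q}\le\rho^k$.

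Otherwise, choose a vertex $v$ and a set $A$ of three of its neighbors, and let

$$\mathcal F(G,k):=\{F\cup\{v\}\mid F\in\mathcal F(G-v,k-1)\}\ \cup\ \{F\cup A\mid F\in\mathcal F(G-A,k-3)\}.$$

Property 1 holds by induction. A vertex cover of size at most $k$ contains $v$ or all of $A$. Removing these vertices leaves a cover of $G-v$ of size at most $k-1$, or a cover of $G-A$ of size at most $k-3$, so property 2 also holds by induction. The family has at most $\rho^{k-1}+\rho^{k-3}\le\rho^k$ members. $\square$

**Lemma 3.** *For every $n$-vertex graph $G$ and every integer $k$, we have $\mathrm{xc}(\mathrm{VC}_k(G))\le\rho^k(3n+1)$.*

*Proof.* The $k$-vertex covers of $G$ that contain a given set $F$ are exactly the unions of $F$ with a $(k-|F|)$-vertex cover of $G-F$. By property 2 of Lemma 2,

$$\mathrm{VC}_k(G)=\mathrm{conv.hull}\bigcup_{F\in\mathcal F(G,k)}\Big(\{\mathbf 1_F\}\times\mathrm{VC}_{k-|F|}(G-F)\Big),$$

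where $\mathbf 1_F$ is the all-ones vector indexed by $F$. By property 1 and Lemma 1, each of these at most $\rho^k$ polytopes has extension complexity at most $3n$. Apply Theorem 1. $\square$

It remains to turn the product of $\rho^k$ and $n$ into a sum.

**Theorem 2** (Buchanan [4]). *For every $n$-vertex graph $G$ and every integer $k\ge0$, the polytope $\mathrm{VC}_k(G)$ has an extended formulation of size $O(1.47^k+kn)$.*

*Proof.* We may assume that $k\ge1$ and that $G$ has a $k$-vertex cover, since otherwise the polytope is a point or empty.

We may also assume that all degrees are at most $k+1$. Indeed, suppose that $v$ has degree at least $k+2$, and delete an edge at $v$. Since $v$ still has more than $k$ neighbors, every $k$-vertex cover of the new graph contains $v$, and hence covers the deleted edge. So the deletion does not change $\mathrm{VC}_k(G)$, and we can repeat it as long as necessary.

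Now $k$ vertices of degree at most $k+1$ cover all the edges, so there are at most $k(k+1)$ edges. Let $Z$ be the set of isolated vertices and $W:=V\setminus Z$. Then $|W|\le2k(k+1)$. Sorting the covers by the number $j$ of vertices that they have in $W$ gives

$$\mathrm{VC}_k(G)=\mathrm{conv.hull}\bigcup_{j=0}^k\Big(\mathrm{VC}_j(G[W])\times\mathrm{VC}_{k-j}(G[Z])\Big).$$

Apply Lemma 3 to $G[W]$ and Lemma 1 to the edgeless graph $G[Z]$. By Theorem 1,

$$\mathrm{xc}(\mathrm{VC}_k(G))\le\sum_{j=0}^k\Big(\rho^j(3|W|+1)+3n+1\Big)=O(k^2\rho^k+kn).$$

Since $\rho<1.47$, this is $O(1.47^k+kn)$. $\square$

## 4. Conclusion

The bound $O(1.47^k+kn)$ follows from branching down to linear forests, rounding partial sums, and deleting redundant edges. We have not improved the base of the exponential, and a better analysis of Lemma 2 cannot improve it by much.

**Remark 1.** *Lemma 2 is false with $1.465$ in place of $\rho$.*

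*Proof.* Let $G$ consist of $3m$ disjoint copies of $K_{1,3}$, and let $k=5m$. Taking the leaves of $m$ copies and the centers of the other $2m$ gives $\binom{3m}{m}$ different $k$-vertex covers. A set contained in two of them misses some copy entirely, so its deletion does not leave a linear forest. Any family with properties 1 and 2 therefore has at least $\binom{3m}{m}\ge(27/4)^m/(3m+1)$ members. Since $27/4>1.465^5$, this exceeds $1.465^k$ for large $m$. $\square$

The remark limits this particular decomposition and is not a lower bound on extension complexity. The $k$-vertex covers of a graph can be counted in time $1.3740^kn^{O(1)}$ [9], so a richer class of easy pieces may well give smaller formulations. It would be interesting to obtain one with an equally short proof.
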